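# When Does a Fixed Confidence Distribution Fix Reliability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2026) showed that a covariate shift can lower a classifier's reliability without altering the law of its confidence, and computed the worst case for a given classifier. We ask whether the score can be chosen so that this cannot happen. For a known input law, we answer for every binary hypothesis class: a score with boundedly many levels can protect against all score-preserving shifts exactly when the class has the strong Erdős–Hajnal property. If it does, worst-case error $\varepsilon$ is attainable with $\mathrm{poly}(1/\varepsilon)$ levels and the $O(d/\varepsilon)$ labels that VC dimension $d$ already requires without shift. If it does not, the minimax worst-case error equals one for every sample size and every number of levels. Fixed neural architectures have the property, while some classes of VC dimension two lack it. For linear classifiers in dimension $D$, we locate the necessary precision at $D$ digits, up to logarithmic factors. Below that threshold, preserving the score distribution gains at most logarithmic factors over having no monitor. Finally, on Gaussian features the exact real-valued softmax confidence of any $K$-class linear head carries only $O(\log KD)$ effective digits, whatever its weights and temperature.

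## 1 Introduction

A deployed classifier is often monitored through the distribution of its confidence. Liang et al. (2026) measure what this check misses by a *fragility profile*: the largest change in conditional accuracy that a reweighting inside confidence levels can cause at a given $\chi^2$ budget. They take the score as given. Their profile depends on the unobserved probability of being correct, and their finite-sample guarantee bounds it only from below. It remains to know whether any score, built from the available information, makes the check trustworthy.

Two familiar strategies fall short. One can make errors so rare that no admissible shift amplifies them enough. At budget $\rho$ this takes order $\rho d/\varepsilon^2$ labels, and it fails for unbounded shifts. One can also flag every input whose label is still uncertain. For halfspaces in the plane, this may already flag almost all inputs.

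Score preservation allows a third strategy. A shift cannot move mass between levels, so it suffices that the errors lie in levels of small total mass. The learner need not know which levels those are. We determine when errors can be confined in this way and how precise the score must be.

**Contributions.**

- A trichotomy covering every binary class, with the strong Erdős–Hajnal property as the exact condition for protection (Theorem 1). The positive part also controls the fragility profile under stochastic labels, and needs no labels to do so (Corollary 1).
- At a finite budget, every VC class can replace the extra $\rho d/\varepsilon^2$ labels by a number of digits logarithmic in $\rho/\varepsilon$. This growth is necessary in general (Theorem 2).
- A precision threshold for linear classifiers (Theorem 3), and an information bound that places softmax confidences below it even when their exact level sets are preserved (Theorem 4).

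## 2 Setup

Inputs lie in a countable set $\mathcal X$, except in Section 4. Under the source law $P$, we have $X\sim\lambda$ and $Y=h(X)$ for an unknown $h$ in a known class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d$. For a classifier $\hat y$ and a score $S=s(X)\in[0,1]$, write $e(s)=P(\hat y\ne Y\mid S=s)$. Logarithms are natural, and $c,C$ are positive absolute constants.

**Score-preserving shifts.** Following Liang et al., a shift $dQ=r(X)\,dP$ is admissible at budget $\rho$ if
$$\mathbb E_P[r\mid S]=1,\qquad \mathbb E_P[(r-1)^2\mid S]\le\rho .$$
At $\rho=\infty$ only the first condition is imposed. The profiles $\mathcal F_s^+(\rho)$ and $\mathcal F_s^-(\rho)$ are the largest rise and fall of accuracy at level $s$. By their equation (2), the worst-case error under deterministic labels is
$$W_\rho:=\sup_Q Q(\hat y\ne Y)=\mathbb E_P\,\varphi_\rho(e(S)),\qquad \varphi_\rho(t)=\min\big\{1,\ t+\sqrt{\rho t(1-t)}\big\},$$
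with $\varphi_\infty(t)=\mathbf 1\{t>0\}$. Each $\varphi_\rho$ is concave and non-decreasing, vanishes at $0$, and satisfies $\varphi_\rho(t)\ge t$. In particular, $W_\infty$ is the mass of the levels with a positive error rate.

**Learners.** A learner knows $\lambda$, which models unlimited unlabelled source data. It receives $n$ labelled examples, may randomise, and returns $(\hat y,S)$. The shift is chosen after this output is revealed. Define
$$\mathcal W(n,J,\rho)=\inf_{\text{learner}}\ \sup_{\lambda,\ h\in\mathcal H}\ \mathbb E\,W_\rho ,$$
where $S$ may take at most $J$ values. Some restriction is needed, because an injective score admits no shift at all. We think of $\log J$ as the number of digits in the score.

**Two properties of a class.** The *star number* $\mathfrak s$ (Hanneke and Yang, 2015) is the supremum of the $m$ for which there are $x_1,\dots,x_m$ and $h_0,\dots,h_m\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$.

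The class has the *strong Erdős–Hajnal property* with constant $\kappa>0$ if the following holds. For all finitely supported probability measures $\lambda$ on $\mathcal X$ and $\nu$ on $\mathcal H$, there are sets $A,B$ with
$$\lambda(A)\ge\kappa,\qquad \nu(B)\ge\kappa,\qquad (x,h)\mapsto h(x)\ \text{ constant on }A\times B .$$

Every relation definable in an o-minimal structure has this property (Chernikov and Starchenko, 2018, extending Alon et al., 2005). The real field with exponentiation is o-minimal (Wilkie, 1996). The property therefore holds for the thresholded outputs of any fixed architecture built from arithmetic, maxima and exponentials, including ReLU, sigmoid and softmax-attention networks.

## 3 Which classes can be protected

### 3.1 All budgets at once

**Theorem 1 (Trichotomy).** *Every class $\mathcal H$ falls under exactly one of the following cases.*

1. *The star number is finite. Then $\mathcal W(n,2,\infty)\le\mathfrak s/(n+1)$.*
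2. *The star number is infinite, and the strong Erdős–Hajnal property holds with some constant $\kappa$. Then $d<\infty$ and, for $J\ge2$,*
$$\mathcal W(n,J,\infty)\le \frac{2d}{n}+6J^{-\kappa^2}.\tag{1}$$
*Moreover, there is $\alpha\in[\kappa^2,1]$ such that $\inf_n\mathcal W(n,J,\infty)=J^{-\alpha+o(1)}$ as $J\to\infty$.*
3. *The strong Erdős–Hajnal property fails. Then $\mathcal W(n,J,\infty)=1$ for all $n$ and $J$.*

*Proof in Appendix B.*

Case 1 is the known guarantee for error-free selective classification (El-Yaniv and Wiener, 2010; Hanneke, 2016). The new statement is the division of all remaining classes. It is a zero–one law: a guarantee of worst-case error $0.99$, with any finite number of labels and levels, implies a guarantee of $\varepsilon$ with $\lceil4d/\varepsilon\rceil$ labels and polynomially many levels.

The learner behind (1) also tolerates shifts that leave the source support or preserve the score only approximately. Under any input law $\lambda'$ labelled by the same $h$, its error is at most
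$$W_\infty+J^{-\kappa^2}+\mathrm{TV}(\lambda'_S,\lambda_S).\tag{2}$$

Its levels are chosen without labels, so they can be stored in the low-order digits of an existing confidence. This gives a statement in the full setting of Liang et al., with a fixed classifier, any number of classes and stochastic labels. Let $\eta(x)$ be the probability that the classifier is correct at $x$.

**Corollary 1 (Stochastic labels).** *Let $\mathcal E$ be a class of propensities such that $\{\mathbf 1\{\eta>t\}:\eta\in\mathcal E,\ t\in[0,1]\}$ has the strong Erdős–Hajnal property with constant $\kappa$. Fix $\lambda$, a score $S_0$, $\varepsilon>0$ and $J\ge2$. Without labels, one can draw a score $S$ with $|S-S_0|\le\varepsilon$ and at most $\lceil1/\varepsilon\rceil J$ values such that, for every $\eta\in\mathcal E$,*
$$\mathbb E\,\sup_\rho\big[\mathcal F_S^+(\rho)+\mathcal F_S^-(\rho)\big]\le 3J^{-\kappa^2}.$$
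*The expectation is over the draw of the score and over $X\sim\lambda$.*

### 3.2 A finite budget

With a constant score, worst-case error $\varepsilon$ costs order $d/\varepsilon+\rho d/\varepsilon^2$ labels. Precision removes the second term for every VC class. Let $d^*$ be the VC dimension of the dual class, so that $d^*<2^{d+1}$ (Assouad, 1983).

**Theorem 2 (Digits replace labels).**

*(a) Let $d<\infty$, $\rho<\infty$ and $0<\varepsilon<1/2$. Then $\mathcal W(n,J,\rho)\le\varepsilon$ whenever*
$$n\ge 4d/\varepsilon\qquad\text{and}\qquad\log J\ge C(d^*+1)\log\frac{1+\rho}{\varepsilon}.$$

*(b) There is a class with $d=2$ such that $\mathcal W(n,J,\rho)\ge c\,\varphi_\rho\big(1/(n+J)\big)$ for all $n$, $J$ and $\rho\in[0,\infty]$.*

*Proof in Appendix C.*

For the class in (b) and small $\varepsilon$, either the labels or the levels must number at least $c\rho/\varepsilon^2$. Taking $\rho=\infty$ shows that it belongs to case 3 of Theorem 1.

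## 4 Linear heads and softmax confidence

Let $\mathcal H$ be the halfspaces $\mathbf 1\{\langle u,x\rangle>t\}$ in $\mathbb R^D$, and let $\gamma=N(0,I_D)$. To include continuous scores, define the *effective precision*
$$\operatorname{prec}(S)=I\big(s(X);\,X+Z\big),\qquad X,Z\sim\gamma\ \text{ independent},$$
where $I$ is mutual information. A score with $J$ values has $\operatorname{prec}(S)\le\log J$. An injective score has $\operatorname{prec}(S)=\frac D2\log2$.

**Theorem 3 (Precision threshold).** *Let $n\ge D\ge3$ and $L=\log n$.*

*(a) Suppose $\log J\ge CDL$, and let $\lambda$ be $\gamma$ or any law with countable support. Some $J$-level learner has $\mathbb E\,W_\infty\le CD/n$ for every halfspace.*

*(b) Let $\lambda=\gamma$ and $L^3\le cD$. Suppose a learner's score always satisfies $\operatorname{prec}(S)\le cD/L^2$. Then, for every $\rho$,*
$$\sup_h\mathbb E\,W_\rho\ge \frac{c}{L^3}\,\varphi_\rho(D/n),\qquad\text{and}\qquad \sup_h\mathbb E\,W_\infty\ge\frac15 .$$

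*Proof in Appendix D.*

A constant score already achieves $\mathbb E\,W_\rho\le2\varphi_\rho(D/n)$, by the bound of Haussler et al. (1994) and Jensen's inequality. Below the threshold, the monitor therefore improves the minimax error by at most a factor $CL^3$, at every budget.

A real number can hold arbitrarily many digits, so an unbinned confidence might seem to escape part (b). It does not.

**Theorem 4 (Precision of softmax confidence).** *Let $S$ be the top-label softmax probability of $K\ge2$ logits, computed from $x\in\mathbb R^D$ by a feedforward ReLU network with $N\ge0$ hidden units. For all weights, biases and temperatures,*
$$\operatorname{prec}(S)\le C\big(N+\log(KD)\big).$$
*Proof in Appendix E.*

Thus Theorem 3(b) applies to the exact level sets of every such confidence head with $N+\log(KD)\le cD/L^2$, however it is trained. A linear head would need exponentially many logits in $D/L^2$ to reach the threshold, and no choice of temperature changes this.

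## 5 Related work

**Robust learning and abstention.** The case $J=1$ is distributionally robust PAC learning. Aigner-Horev et al. (2026) determine its sample complexity for Cressie–Read divergences up to logarithmic factors. Jiang (2026) determines the minimax trade-off between errors and abstentions for every binary class. An abstaining learner must identify the inputs on which it may be wrong, whereas ours need only confine them.

**Tests that see target inputs.** Goldwasser et al. (2020) and Klivans et al. (2024) obtain guarantees under general shifts by processing unlabelled target inputs. Our score is fixed before the target exists, and only its distribution is checked.

**Homogeneous partitions.** That large constant rectangles yield mostly homogeneous partitions is the principle behind the regularity lemma of Chernikov and Starchenko (2018). Lemma 3 is a one-sided form of their iteration. The clustering in Theorem 2(a) is the one used for one-way communication by Kremer et al. (1999). The partition in Theorem 3(a) is a classical cutting (Clarkson, 1987; Meiser, 1993). Our contribution here is the equivalence with protection against shift, including the converse for learners that use labels, and the power law.

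**Information constraints.** Barnes et al. (2020) and Hadar et al. (2019) bound what short messages reveal about Gaussian means and correlations. Theorem 3(b) uses the same kind of information contraction. Theorem 4 extends its reach to scores with infinitely many values.

## 6 Limitations and conclusion

The upper bounds use the source input law, and we do not know whether Theorem 1 survives when only finitely many unlabelled inputs are available. The lower bounds hold in either model. The upper bounds also assume a correctly specified class, and they are not computationally efficient. Checking the last term of (2) from data can require polynomially many target inputs in $J$. The exponent $\kappa^2$ can be far from optimal. Theorem 3 leaves logarithmic gaps, and its hard instances have a rare positive class.

Within this model, an unchanged confidence distribution can guarantee reliability against every shift precisely for the classes with large constant rectangles. Standard architectures are among them. For linear classifiers, the guarantee requires roughly one digit per feature dimension, while the softmax confidence of a linear head supplies only logarithmically many digits in total.

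## Appendix A. Three lemmas on partitions

Say that $h$ *cuts* a set $A$ if it is not constant on $A$. Let $m_h(A)$ be the conditional $\lambda$-probability of the rarer label on $A$, taken as zero if $\lambda(A)=0$. We use two costs of a partition $\Pi$:
$$\operatorname{cut}(\Pi,h)=\sum_{A\in\Pi}\lambda(A)\mathbf 1\{h\text{ cuts }A\},\qquad \operatorname{imp}(\Pi,h)=\sum_{A\in\Pi}\lambda(A)\,m_h(A).$$

**Lemma 1 (Rounding).** *For any random finite partition $\Pi$, there is a learner whose levels are the cells of $\Pi$ and which satisfies, for every $h\in\mathcal H$,*
$$\mathbb E\,W_\rho\le\frac{2d}{n}+2\,\mathbb E\sum_{A\in\Pi}\lambda(A)\,\varphi_\rho(m_h(A)).$$

*Proof.* The predictor $\hat h$ of Haussler et al. (1994) has expected error at most $d/n$. On each cell, let $\hat y$ be the $\lambda$-majority label of $\hat h$.

If this agrees with a fixed majority label of $h$ on $A$, the cell contributes $\lambda(A)\varphi_\rho(m_h(A))$ to $W_\rho$. Otherwise $\hat h$ differs from that label on at least half of $A$, and the cell contributes at most
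$$\lambda(A)\le2\lambda\big(A\cap\{\hat h\ne h\}\big)+2\lambda(A)m_h(A).$$
Sum over cells and use $t\le\varphi_\rho(t)$. ∎

**Lemma 2 (Removing the prior).** *Fix either cost. Suppose that, for all finitely supported $\lambda$ and $\nu$, the support of $\lambda$ has a partition into at most $J-1$ cells with $\nu$-average cost at most $\varepsilon$. Then, for every countably supported $\lambda$ and every $\varepsilon'>0$, there is a random partition into at most $J$ cells with expected cost at most $\varepsilon+\varepsilon'$ for each $h\in\mathcal H$.*

*Proof.* Take a finite subset $\mathcal X_0$ of the support with mass at least $1-\varepsilon'$, and condition $\lambda$ on it. There are finitely many partitions of $\mathcal X_0$ and finitely many restrictions of hypotheses to it. Von Neumann's minimax theorem gives a random partition of $\mathcal X_0$ with expected cost at most $\varepsilon$ for each $h$. Add $\mathcal X\setminus\mathcal X_0$ as one *residual cell*. ∎

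**Lemma 3 (Splitting).** *Assume the strong Erdős–Hajnal property with constant $\kappa$. For every $\lambda$ and $J\ge2$, there is a random partition into at most $J$ cells with $\mathbb E\operatorname{cut}(\Pi,h)\le3J^{-\kappa^2}$ for all $h\in\mathcal H$.*

*Proof.* Fix finitely supported $\lambda,\nu$, and start from the one-cell partition of the support of $\lambda$. In each round, consider every cell $A$ that is cut with positive $\nu$-probability. Apply the property to $\lambda(\cdot\mid A)$ and $\nu(\cdot\mid h\text{ cuts }A)$. This gives a constant rectangle $A'\times B$ with $A'\subseteq A$. Replace $A$ by $A'$ and $A\setminus A'$.

Hypotheses that do not cut $A$ cut neither part, and those in $B$ do not cut $A'$. Each round therefore multiplies the average cost by at most $1-\kappa^2$.

After $t=\lfloor\log_2(J-1)\rfloor$ rounds there are at most $J-1$ cells. Since $2^t\ge J/2$, the average cost is at most $2^{-\kappa^2t}\le2J^{-\kappa^2}$. Apply Lemma 2 with $\varepsilon'=J^{-\kappa^2}$. ∎

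## Appendix B. Proof of the trichotomy (Theorem 1)

*Step 1 (any guarantee gives rectangles).* Suppose a learner with $n$ labels and $J$ levels has $\mathbb E\,W_\infty\le1-\beta$ for all $\lambda$ and $h$, where $\beta>0$. Fix finitely supported $\lambda,\nu$, restrict attention to the support of $\lambda$, and draw $h\sim\nu$.

The expected mass of error-free levels is at least $\beta$. The training inputs and the learner's random seed are independent of $h$, so we can fix them while keeping this expectation at least $\beta$.

There are now at most $2^n$ possible outputs, one per label vector. Each has at most $2J$ sets $A=\{S=s,\ \hat y=y\}$. For each output and each such set, let $B$ consist of the hypotheses that equal $y$ throughout $A$. The sum of $\lambda(A)\nu(B)$ over these rectangles is at least $\beta$. One of them therefore has
$$\lambda(A)\,\nu(B)\ge\frac{\beta}{2^{n+1}J}.$$
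This bound does not depend on $\lambda$ or $\nu$, so the strong Erdős–Hajnal property holds. This proves case 3.

*Step 2 (finite star number).* Use one level for the inputs on which all hypotheses consistent with the sample agree, and predict their common label there. Put all other inputs in a second level.

Among $n+1$ labelled points, those whose label is not forced by the other $n$ form a star centred at $h$. By exchangeability, the second level has expected mass at most $\mathfrak s/(n+1)$. This proves case 1. By Step 1, such a class has the strong Erdős–Hajnal property, so the three cases are disjoint.

*Step 3 (the upper bound in case 2).* Suppose $\mathcal H$ shatters $2^k$ points. Index them by $\mathbb F_2^k$, and choose hypotheses realising the $2^k$ linear functions. The associated sign matrix is a Hadamard matrix, with operator norm $2^{k/2}$, so a constant rectangle has $|A||B|\le2^k$. Uniform measures give $\kappa^2\le2^{-k}$. Hence $d<\infty$, and Lemmas 1 and 3 give (1).

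For (2), note that every cell except the residual one lies in the support of $\lambda$. All misclassified inputs therefore lie in a union of levels of $\lambda$-mass at most $W_\infty+J^{-\kappa^2}$. Its mass under $\lambda'$ is larger by at most $\mathrm{TV}(\lambda'_S,\lambda_S)$.

*Step 4 (a local problem without labels).* Put $w(J)=\inf_n\mathcal W(n,J,\infty)$. For finitely supported $\lambda$ and a partition of its support, call a cell *dirty* for $(h_0,h)$ if the two hypotheses differ somewhere on it. Define
$$v_\delta(J)=\sup_{\lambda,\ h_0\in\mathcal H}\ \min_{\Pi}\ \max_{h:\ \lambda(h\ne h_0)\le\delta}\mathbb E\,\lambda(\text{dirty cells}),\qquad v(J)=\lim_{\delta\downarrow0}v_\delta(J).$$
The minimum is over random partitions into at most $J$ cells. We claim that
$$w(J+1)\le v(J)\le2w(J).\tag{3}$$

For the first inequality, take $\delta<1/2$ and let $\hat y=h_0\in\mathcal H$ be consistent with the sample. Since $d<\infty$, its error is at most $\delta/2$ with probability tending to one as $n\to\infty$, uniformly in $\lambda$ and $h$. Condition $\lambda$ on a finite set of mass at least $1-\delta$, on which the error is then at most $\delta$. Draw the optimal partition for this law and $h_0$, and add a residual cell. This gives $w(J+1)\le v_\delta(J)+\delta$.

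For the second, run any learner on a sample labelled by $h_0$, and use its levels as $\Pi$. If $\lambda(h\ne h_0)\le\delta$, the same inputs labelled by $h$ give the same sample with probability at least $1-n\delta$. A dirty level contains an error for $h_0$ or for $h$. Thus $v_\delta(J)\le2\mathcal W(n,J,\infty)+n\delta$. Let $\delta\downarrow0$, then take the infimum over $n$.

*Step 5 (the power law).* Let $\delta\le\delta_1$. Draw an optimal $J_1$-cell partition at radius $\delta_1$. Inside each cell $A$, independently draw an optimal $J_2$-cell partition for $\lambda(\cdot\mid A)$, with the same centre $h_0$ and radius $\delta_1$.

Suppose $\lambda(h\ne h_0)\le\delta$. Cells that are not dirty have no dirty subcells. By Markov's inequality, the cells on which the conditional distance exceeds $\delta_1$ have total mass at most $\delta/\delta_1$. Hence
$$v_\delta(J_1J_2)\le v_{\delta_1}(J_1)\,v_{\delta_1}(J_2)+\delta/\delta_1 .$$
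Letting $\delta\downarrow0$ and then $\delta_1\downarrow0$ gives $v(J_1J_2)\le v(J_1)v(J_2)$.

Next take $\lambda$ uniform on a star with $m\ge1/\delta$ points. Averaged over $h_1,\dots,h_m$, the dirty mass of any partition is $\sum_A\lambda(A)^2\ge1/J$. So $v(J)\ge1/J$.

The function $v$ is positive, non-increasing and submultiplicative. Therefore $\log(1/v(J))/\log J$ converges to its supremum $\alpha$ over $J\ge2$, and $\alpha\le1$. By (3), $w(J)=J^{-\alpha+o(1)}$. By (1), $\alpha\ge\kappa^2$. ∎

**Proof of Corollary 1.** Draw $\Pi$ from Lemma 3 for the class of superlevel sets. Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal intervals. Within each interval, assign a distinct value to each cell of $\Pi$. Let $S(x)$ be the value assigned to the cell of $x$ in the interval containing $S_0(x)$.

Each level lies in a single cell $A$. At that level, for every $\rho$,
$$\mathcal F_s^+(\rho)+\mathcal F_s^-(\rho)\le\sup_A\eta-\inf_A\eta=\int_0^1\mathbf 1\big\{\mathbf 1\{\eta>t\}\text{ cuts }A\big\}\,dt .$$
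Average over $X$ and $\Pi$, and apply Lemma 3 for each $t$. ∎

## Appendix C. Proof of the finite-budget bounds (Theorem 2)

*(a)* Put $\zeta=\varepsilon^2/(128(1+\rho))$. For finitely supported $\lambda,\nu$, give the support of $\lambda$ the pseudometric $\nu\{h:h(x)\ne h(x')\}$. By Haussler (1995), a maximal $\zeta$-separated set has at most $e(d^*+1)(2e/\zeta)^{d^*}$ points.

Assign each input to its nearest point of this set. With probability at least $1-\zeta$ over $h\sim\nu$, an input has the same label as its centre. The average of $\operatorname{imp}(\Pi,h)$ is therefore at most $\zeta$.

Lemma 2 gives a random partition with $\mathbb E\operatorname{imp}(\Pi,h)\le2\zeta$ for every $h$, using a number of cells allowed by the hypothesis. By Lemma 1 and Jensen's inequality,
$$\mathbb E\,W_\rho\le 2d/n+2\varphi_\rho(2\zeta)\le\varepsilon .$$

*(b)* Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. Let $\mathcal H$ consist of the indicators of non-vertical lines. Two points lie on at most one line, so no three points are shattered, and $d=2$.

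Choose a prime $q$ between $128(n+J)$ and $256(n+J)$. Let $\lambda$ be uniform on $\mathbb F_q^2$, and let $h$ be a uniformly random non-vertical line in this plane. Consider the learner's output when every training label is replaced by zero. This output is independent of $h$, and it equals the true output except with probability $n/q$.

Fix one of its levels, with $m$ points, and let $M$ count the errors in it. Each error indicator has mean at least $1/q$, so $\mathbb EM\ge m/q$. Indicators in different columns are pairwise independent. Two in the same column have covariance at most $q^{-2}$. Hence
$$\operatorname{Var}M\le\mathbb EM+m/q\le2\,\mathbb EM .$$
If $m\ge32q$, Chebyshev's inequality gives $M\ge m/(2q)$ with probability at least $3/4$.

Levels with fewer than $32q$ points have total mass at most $32J/q\le1/4$. For the true output, the expected mass of levels with error rate at least $1/(2q)$ is therefore at least $9/16-n/q\ge1/2$. Thus $\mathbb E\,W_\rho\ge\frac12\varphi_\rho(1/(2q))$, and concavity completes the proof. ∎

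## Appendix D. Proof of the precision threshold (Theorem 3)

### D.1 The upper bound

Halfspaces have $d=D+1$. By Lemma 1, it suffices to find a random partition into $e^{CDL}$ cells with expected cut mass at most $2/n$ for each halfspace.

For $\lambda=\gamma$, divide $[-n,n]^D$ into cubes of side $n^{-2}$, and add the complement as one cell. The complement has mass at most $1/n$. Every cut cube lies within distance $1/n$ of the separating hyperplane, so the cut cubes have total mass at most $1/n$.

For countably supported $\lambda$, we verify the hypothesis of Lemma 2 with $\varepsilon=1/n$. Embed $x$ as $(x,1)\in\mathbb R^{D+1}$, so that hypotheses become $\mathbf 1\{\ell>0\}$ for linear forms $\ell$. Fix a finitely supported prior $\nu$.

The ranges $\{\ell:\ell(y)>0>\ell(z)\}$ have VC dimension $O(D)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set of at most $n^C$ forms meets every range of $\nu$-mass above $1/(n(D+1)^2)$. Add the coordinate forms, and let $m$ be the total number of forms.

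Their arrangement divides $\mathbb R^{D+1}\setminus\{0\}$ into relatively open pointed cones, called faces. Choose a point in each face. The barycentric subdivision partitions the same set into relatively open cones, each generated by the chosen points of a chain of faces. A maximal chain is determined by its top face and one form for each step down. There are therefore at most $2^{D+2}m^{2D+2}\le e^{CDL}$ cones.

A hypothesis that cuts such a cone has a form that is positive at one generator and negative at another. No form in the net does this, since all generators lie in the closure of one face. A union bound over ordered pairs of generators shows that each cone is cut with $\nu$-probability at most $1/n$. ∎

### D.2 The lower bound

We use Pinsker's inequality and two classical Gaussian inequalities.

- **Transport** (Talagrand, 1996). Any law $\nu$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
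- **Entropy contraction**, a consequence of the logarithmic Sobolev inequality (Gross, 1975). Let $V\sim\gamma$ and $V'=tV+\sqrt{1-t^2}\,Z'$, where $Z'\sim\gamma$ is independent of $(T,V)$. Then $I(T;V')\le t^2I(T;V)$.

*Step 1 (the prior).* Let $c_0=10^{-5}$, and take $c=c_0/40$ in the statement. Put $p=c_0D/(nL^3)$, so that $1/n\le p\le c_0$. Let $\tau$ be the upper $p$-quantile of $N(0,1)$. Then $1\le\tau\le\sqrt{2L}$.

Draw $U\sim\gamma$ and set $h(x)=\mathbf 1\{\langle U,x\rangle>\tau|U|\}$. Let $\mathcal D$ denote the sample together with the learner's seed. The inputs and seed are independent of $U$, and each label is Bernoulli$(p)$. Therefore
$$I(U;\mathcal D)\le np\log(e/p)\le2c_0D/L^2 .$$
Apply the transport inequality to the posterior of $U$. This gives $U'\sim\gamma$, independent of $\mathcal D$, with
$$\mathbb E|U-U'|^2\le4c_0D/L^2.\tag{4}$$

*Step 2 (a large shift that the output does not register).* Put $\beta=\tau/\sqrt D$, so that $\beta^2\le1/2$, and define
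$$N_u=N\big(\beta u,(1-\beta^2)I_D\big),\qquad M_u=N\big(\tau u/|u|,\,I_D\big).$$
Let $T=(S,\hat y)$, and write $TQ$ for the law of $T(X)$ when $X\sim Q$. We bound $\Delta=\mathrm{TV}(TM_U,T\gamma)$ by three comparisons.

First fix $\mathcal D$. If $X\sim N_{U'}$, then $X$ and $U'$ are standard Gaussians with correlation $\beta$. The same joint law arises by taking $U'$ to be a $\sqrt2\beta$-correlated copy of $(X+Z)/\sqrt2$. Entropy contraction gives $I(T(X);U')\le2\beta^2(\operatorname{prec}(S)+\log2)$. Since $\operatorname{prec}(S)+\log 2\le 2c_0D/L^2$, Pinsker's inequality yields
$$\mathbb E\,\mathrm{TV}(TN_{U'},T\gamma)\le\beta\sqrt{2c_0D}/L .$$

Second, by (4),
$$\mathbb E\,\mathrm{TV}(N_U,N_{U'})\le\beta\,\mathbb E|U-U'|\le2\beta\sqrt{c_0D}/L .$$

Third, $\mathrm{KL}(N_u\|M_u)\le\frac12\beta^2(|u|-\sqrt D)^2+\frac12D\beta^4$, and $\mathbb E(|U|-\sqrt D)^2\le2$. Hence
$$\mathbb E\,\mathrm{TV}(N_U,M_U)\le\beta\tau\le\beta\sqrt{2c_0D}/L .$$

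Adding the three bounds and using $\beta\tau\le2L/\sqrt D$ gives
$$\tau\,\mathbb E\Delta\le10\sqrt{c_0}.\tag{5}$$

*Step 3 (errors are spread across levels).* Fix $U$ and $\mathcal D$, and let
$$B=\{x:\ \tau<\langle U/|U|,x\rangle\le\tau+1/\tau\}.$$
Then $h=1$ on $B$, and $M_U(B)\ge1/(5\tau)$. Put $\theta=p\tau/2$. The Gaussian tail bound $p\le e^{-\tau^2/2}/(\tau\sqrt{2\pi})$ shows that, on $B$,
$$\frac{dM_U}{d\gamma}\le e^{1+\tau^2/2}\le\frac1\theta .$$

Push the restriction of $M_U$ to $B$ forward by $T$. Take the minimum of this measure and $T\gamma$, and discard the part where $\hat y=1$. The resulting measure $\sigma$ has mass at least $M_U(B)-\Delta-\gamma(\hat y=1)$.

Since $\sigma\le T\gamma$, its score marginal has a density $g\le1$ with respect to the source law of $S$. Every point of $B$ with $\hat y=0$ is an error, and $\gamma\ge\theta M_U$ on $B$. Therefore $e(s)\ge\theta g(s)$ almost everywhere. By concavity,
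$$W_\rho\ge\varphi_\rho(\theta)\,\mathbb E_Pg(S)\ge\varphi_\rho(\theta)\big(M_U(B)-\Delta-\gamma(\hat y=1)\big).$$
Also $\gamma(\hat y=1)\le p+W_\rho$ and $\varphi_\rho(\theta)\le1$, so
$$2W_\rho\ge\varphi_\rho(\theta)\big(M_U(B)-\Delta-p\big).$$

Take expectations, and use (5) and $p\tau\le2c_0$. Since $\theta\le D/n$, concavity gives
$$\mathbb E\,W_\rho\ge\frac{\varphi_\rho(\theta)}{20\tau}\ge\frac{c_0}{40L^3}\,\varphi_\rho(D/n).$$

For the bound on $W_\infty$, repeat the construction with $B=\{h=1\}$, which has $M_U(B)=1/2$. Because $M_U\ll\gamma$, we have $e(s)>0$ almost everywhere on $\{g>0\}$. The same calculation gives $2W_\infty\ge1/2-\Delta-p$, and hence $\mathbb E\,W_\infty\ge1/5$. ∎

## Appendix E. Proof of the softmax bound (Theorem 4)

We first bound precision by the size and slope of the score in suitable coordinates. We then find coordinates in which the weights no longer matter.

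**Lemma 4 (Line bound).** *Partition $\mathbb R^D$ into measurable sets $A_1,\dots,A_M$. Suppose that on $A_j$ the score is a function of $g_j=\psi_j\circ F_j$. Here $F_j$ is smooth and convex on $\mathbb R^D$, and $\psi_j$ is smooth with positive derivative on an open interval containing $F_j(A_j)$. Write $g$ and $\nabla g$ for $g_j$ and $\nabla g_j$ on $A_j$. If $\nabla g\ne0$ almost surely, then*
$$\operatorname{prec}(S)\le\log(CM\sqrt D)+\mathbb E_\gamma\log\frac{1+g^2}{|\nabla g|}.$$

*Proof.* A uniform unit vector $v$ satisfies $\mathbb E\log(1/|v_1|)\le\frac12\log D+C$. We can therefore fix $v$ with
$$\mathbb E_\gamma\log\frac{|\nabla g|}{|\partial_vg|}\le\tfrac12\log D+C .$$
Let $X_\perp$ be the component of $X$ orthogonal to $v$. Given $(X+Z,X_\perp)$, the remaining coordinate is Gaussian with variance $1/2$, so its density is at most one.

Let $\xi=(j,\operatorname{sign}\partial_vg,\,g)$, where $j$ is the index of the set containing $X$. By convexity, $\xi$ determines the position of $X$ on its line in direction $v$, wherever $\partial_vg\neq0$. A change of variables shows that the conditional density of $\xi$, at its observed value, is at most $1/|\partial_vg|$.

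Compare this density with the reference law that is uniform in the first two entries and standard Cauchy in the third. Mutual information is at most the average divergence to any reference law, and $S$ is a function of $\xi$. Hence
$$\operatorname{prec}(S)\le I(\xi;\,X+Z,X_\perp)\le\mathbb E\log\frac{2\pi M(1+g^2)}{|\partial_vg|}.$$
Combining the two displays proves the lemma. ∎

**Proof of Theorem 4.**

*Step 1 (exponential sums).* Split the inputs by activation pattern and top label. On each of the at most $K2^N$ regions, $1/S$ agrees with a function
$$F=\sum_{k=1}^Kf_k,\qquad f_k(x)=e^{\langle w_k,x\rangle+b_k},$$
which is convex on all of $\mathbb R^D$. Put $m=K^22^N$, which bounds the number of terms over all regions. On a region where $F$ is constant, take $g=x_1$. Assume from now on that $F$ is not constant.

Write $\omega_k=|w_k|$. Call a term *steep* if $\omega_k>1$ and *flat* otherwise. Set
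$$F_0=\sum_{\rm flat}e^{b_k},\qquad \ell=\sum_{\rm flat}e^{b_k}w_k,\qquad a=|\ell|+\sum_{\rm flat}e^{b_k}\omega_k^2 .$$
Let $\Gamma(x)$ be the maximum of $|\langle v,x\rangle|$ over the unit directions $v$ of all nonzero $w_k$ and $\ell$, from all regions. Then $\mathbb E\,\Gamma\le C\log m$.

For a flat term and $t=\langle w_k,x\rangle$, the exponential series gives $|e^t-1|\le\omega_ke^\Gamma$ and $|e^t-1-t|\le\omega_k^2e^\Gamma$. Therefore
$$\Big|F-F_0-\sum_{\rm steep}f_k\Big|\le ae^\Gamma,\qquad |\nabla F-\ell|\le\sum_{\rm steep}\omega_kf_k+e^\Gamma\sum_{\rm flat}e^{b_k}\omega_k^2 .\tag{6}$$

*Step 2 (gradients rarely cancel).* Fix a term with $w_k\ne0$, and a line in direction $w_k/\omega_k$. The derivative of $F$ along this line is $\omega_kf_k+G$, where $G$ is non-decreasing by convexity of the other terms.

Suppose $|\nabla F|\le t\omega_kf_k$ at two positions $z_1<z_2$ on the line, where $t\le1/2$. Then
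$$(1-t)\,\omega_kf_k(z_2)\le-G(z_2)\le-G(z_1)\le(1+t)\,\omega_kf_k(z_1).$$
It follows that $\omega_k(z_2-z_1)\le\log\frac{1+t}{1-t}\le3t$. Integrating over parallel lines gives
$$\gamma\big(|\nabla F|\le t\omega_kf_k\big)\le2t/\omega_k .$$

The ratio $\omega_k\min(1,\omega_k)f_k/|\nabla F|$ thus exceeds any $y\ge2$ with probability at most $2/y$. Let $R$ be one plus the maximum of these ratios over all terms and all regions with non-constant $F$. A union bound gives $\mathbb E\log R\le C\log m$.

By definition of $R$, steep terms satisfy $\omega_kf_k\le R|\nabla F|$, and flat terms satisfy $e^{b_k}\omega_k^2\le e^\Gamma R|\nabla F|$. The second inequality in (6) then gives $|\ell|\le(1+KRe^{2\Gamma})|\nabla F|$. Consequently
$$a\le3KRe^{2\Gamma}\,|\nabla F|.\tag{7}$$

*Step 3 (coordinates).* Split each region into at most $K+1$ sets, as follows.

Suppose the largest steep term is $f_k$, with ties broken by index, and that $f_k>2ae^\Gamma$. By (6), $f_k/2\le F-F_0\le2Kf_k$. Take
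$$g=\frac{\log(F-F_0)-b_k}{\omega_k},\qquad\text{so that}\qquad |g|\le\Gamma+\log(2K),\quad |\nabla g|\ge\frac1{2KR}.$$

On the remaining set, every steep term is at most $2ae^\Gamma$. If this set is nonempty then $a>0$, because $F$ is not constant. By (6) and (7), we may take
$$g=\frac{F-F_0}{a},\qquad\text{so that}\qquad |g|\le(2K+1)e^\Gamma,\quad |\nabla g|\ge\frac1{3KRe^{2\Gamma}}.$$

There are at most $2m$ sets in total. The displayed bounds, together with the choice $g=x_1$ on constant regions, give
$$\mathbb E_\gamma\log\frac{1+g^2}{|\nabla g|}\le C\big(\log K+\mathbb E\,\Gamma+\mathbb E\log R\big)\le C\log m .$$
Lemma 4 now yields $\operatorname{prec}(S)\le C\log(mD)\le C\big(N+\log(KD)\big)$. ∎
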